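\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\U{\mathrm{U}}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\ptr{\operatorname{ptr}}
\def\orb{\mathrm{orb}}
\def\op{\mathrm{op}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cK{\mathcal{K}}
\def\sX{\mathsf{X}}
\def\sY{\mathsf{Y}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{A Szeg\H{o} theorem for orbital free entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two self-adjoint random variables $X,Y$ in a tracial $W^*$-probability space have a
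classical joint distribution, given by $\tau(\phi(X)\psi(Y))$. Let $\mu$ be a compactly
supported probability measure on the plane, and $f$ the density of its absolutely
continuous part with respect to the product of its marginals. We prove that $\mu$ is the
distribution of some pair with finite orbital free entropy if and only if $\log f$ is
integrable for the product measure. It is the distribution of some pair with vanishing
orbital free entropy dimension if and only if $f>0$ almost everywhere for that measure.
Both results are quantitative.
\end{abstract}

\maketitle

\section*{Introduction}

The orbital free entropy $\chi_\orb(X,Y)$ of Hiai, Miyamoto and Ueda \cite{HMU} measures
how likely a Haar random rotation is to put matrix models of $X$ and $Y$ in the relative
position of $(X,Y)$. They proposed $-\chi_\orb$ as a free analog of mutual information.
Indeed, it is related to Voiculescu's free entropy $\chi$ by Shannon's formula
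\begin{equation}\label{F-0.1}
\chi(X,Y)=\chi_\orb(X,Y)+\chi(X)+\chi(Y),
\end{equation}
and its definition yields the classical mutual information when unitaries are replaced by
permutations (\cite[Theorem 2.6 and Remark 2.7]{HMU}, \cite{HP3}).

A non-commuting pair has a classical joint distribution too. There is a unique probability
measure $\mu_{X,Y}$ on $\bR^2$, which we call the {\it coupling} of $(X,Y)$, such that
$$
\int\phi(x)\psi(y)\,d\mu_{X,Y}(x,y)=\tau(\phi(X)\psi(Y))
$$
for bounded Borel functions $\phi,\psi$. So the analogy can be tested on one and the same
pair. What does $\chi_\orb(X,Y)$ say about $\mu_{X,Y}$? In particular, which couplings are
compatible with finite orbital free entropy?

Let $\bar\mu$ be the product of the marginals of a coupling $\mu$, and let
$\mu=f\bar\mu+\mu_{\mathrm{sing}}$ be the Lebesgue decomposition. One might expect the
answer to be given by the mutual information, that is, by the relative entropy
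$S(\mu,\bar\mu)$. It is given instead by the relative entropy in the opposite order,
$$
\Lambda(\mu):=S(\bar\mu,\mu)=-\int\log f\,d\bar\mu,
$$
known as the lautum information \cite{PV}. We prove (Theorem \ref{T-5.1}) that for every
compactly supported $\mu$,
\begin{equation}\label{F-0.2}
\tfrac12\Lambda(\mu)\le\inf\{-\chi_\orb(X,Y):\mu_{X,Y}=\mu\}\le C(1+\Lambda(\mu)),
\end{equation}
where $C$ is universal and $1/2$ is optimal. Thus the criterion is
$\log f\in L^1(\bar\mu)$ and the singular part is irrelevant, just as in Szeg\H{o}'s
theorem on the circle. For the orbital free entropy dimension we prove
\begin{equation}\label{F-0.3}
\theta(\mu)\le\inf\{-\delta_{0,\orb}(X,Y):\mu_{X,Y}=\mu\}\le C\theta(\mu),
\qquad\theta(\mu):=\bar\mu\{f=0\}.
\end{equation}
As consequences we determine the couplings of pairs with $\chi(X,Y)>-\infty$ and of pairs
with $\delta_0(X,Y)=2$. We also determine which profiles the matrix $(|U_{ij}|^2)$ of a
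Haar unitary can approach with probability $e^{-O(N^2)}$.

As far as we know, the question has not been considered before. The closest results concern
its two extremes. Voiculescu \cite[Corollary 7.6]{V3} and Hayes \cite[Theorem 1.5]{Ha}
obtained $\delta_0\le1$ from the disjointness of certain bimodules from the coarse one; the
analogous hypothesis here is $f=0$ almost everywhere. If $f$ is bounded away from zero, a
pair of finite orbital entropy is obtained by liberating a commuting pair
\cite[Proposition 6.3]{HMU}. Exact large deviation rates are known for two projections
\cite{HP2}, and spherical integrals give access to particular statistics of the coupling
\cite{GZ,BGH}. Szeg\H{o} integrals occur as rate functions at speed $N$ in problems about
finitely many random vectors \cite{GNR,Au}. Here all $N$ columns of a unitary are
constrained at once.

The left inequalities in \eqref{F-0.2} and \eqref{F-0.3} follow from a determinant bound,
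valid for any two hyperfinite algebras (Theorem \ref{T-2.2}). The main work lies in the
right ones. These need an actual construction of microstates, since entropies defined
through Fisher information can exceed microstate ones \cite{OA,Je}. We must produce many
unitaries whose entries are very small on an irregular set of positions. Choosing the
columns successively leaves no freedom for the last ones. Instead we run a Brownian motion
on $\U(N)$ for unit time, and keep the entries near $(x,y)$ frozen until the remaining time
is of order $f(x,y)$. The entropy of the endpoint is controlled by a Dini integral of the
proportion of frozen directions (\S3), and this is the Szeg\H{o} integral. The process is
constructed in \S4, and the coupling is adjusted to be exactly $\mu$ in \S5.

\section{Preliminaries}

\subsection{Notations}
We write $M_N$ for the $N\times N$ complex matrices, $M_N^{sa}$ for the self-adjoint ones,
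and $\gamma$ for the Haar probability measure on $\U(N)$. For a random unitary $U$, the
relative entropy of its law with respect to $\gamma$ is denoted by $S(U)$. Both on $M_N$
and on the algebra $B(M_N)$ of linear maps, $\Tr$ is the usual trace, $\tr$ the normalized
one, $\|\cdot\|_p$ the $p$-norm for $\tr$, and $\|\cdot\|$ the operator norm. The letter
$C$ stands for universal constants, which may change from line to line.

Equip $M_N$ with the inner product $\<A,B\>:=N\Tr(B^*A)$ and the norm $|A|=N\|A\|_2$. Fix
an orthonormal basis $(h_\alpha)$ of the real space $M_N^{sa}$, so that
$\sum_\alpha h_\alpha yh_\alpha=\tr(y)1$. Let $L_y,R_y$ be left and right multiplication
by $y$, and put $D_y:=L_y+R_y$. Call $a\in B(M_N)$ {\it real} if it preserves $M_N^{sa}$.
The partial trace
$$
\ptr(a):=\sum_\alpha(ah_\alpha)h_\alpha,\qquad\ptr(L_yR_z)=\tr(z)y,
$$
is the map $\mathrm{id}\otimes\tr$ on $B(M_N)=M_N\otimes M_N^\op$. Hence it is unital and
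completely positive, and $\tr(w\ptr(a))=\tr(L_wa)$.

For a smooth function $\phi$ on $\U(N)$ and $h\in M_N^{sa}$, let
$\partial_h\phi(U):=\frac d{dr}\phi(e^{\ii rh}U)|_{r=0}$. Let $\nabla^2\phi$ be the
symmetric operator on $M_N^{sa}$ with quadratic form $h\mapsto\partial_h^2\phi$, and let
$\Delta\phi$ be its trace. If $W_t$ is a standard Brownian motion in $M_N^{sa}$, the
Brownian motion on $\U(N)$ is defined by
$d\beta_t=\ii\,dW_t\,\beta_t-\frac12\beta_t\,dt$ and $\beta_0=1$. Its generator is
$\Delta/2$. For $t>0$, $\beta_t$ has a smooth, positive, conjugation invariant density
$k_t$.

\subsection{Couplings}
The measure $\mu_{X,Y}$ is the joint spectral measure at the vector $1\in L^2(\tau)$ of
left multiplication by $X$ and right multiplication by $Y$. Every compactly supported
probability measure $\mu$ on $\bR^2$ is the coupling of a commuting pair. Besides
$f$, $\Lambda(\mu)$ and $\theta(\mu)$ we use
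$$
\Lambda_s(\mu):=-\int\log(f+s)\,d\bar\mu,\qquad0\le s\le1.
$$
Jensen's inequality and dominated convergence give
\begin{equation}\label{F-1.1}
\Lambda_s(\mu)\ge-\log2,\qquad
\lim_{s\searrow0}\frac{\Lambda_s(\mu)}{|\log s|}=\theta(\mu).
\end{equation}

\subsection{Orbital microstate spaces}
Let $\bX,\bY$ be finite self-adjoint tuples, each generating a hyperfinite von Neumann
algebra. Choose norm bounded sequences $\xi(N),\eta(N)$ of tuples in $M_N^{sa}$ converging
in moments to $\bX$ and $\bY$, respectively. Let $\tau_U$ be the non-commutative
distribution of $(\xi(N),U\eta(N)U^*)$. For an open set $O$ of distributions put
$\Gamma_N(O):=\{U\in\U(N):\tau_U\in O\}$. For $\eps\ge0$, let $\Gamma_N(O)^\eps$ consist
of the unitaries at $\|\cdot\|_2$-distance at most $\eps$ from some element of
$\Gamma_N(O)$. Define
\begin{equation}\label{F-1.2}
\chi_\eps(\bX,\bY):=\inf_O\limsup_{N\to\infty}\frac1{N^2}\log\gamma(\Gamma_N(O)^\eps),
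\end{equation}
where $O$ runs over the open neighborhoods of the distribution of $(\bX,\bY)$.

The orbital microstate sets of \cite{HMU} are of the form
$\{(U_1,U_2):U_1^*U_2\in\Gamma_N(O)\}$, so $\chi_\orb=\chi_0$. This number depends only on
the pair of algebras $W^*(\bX),W^*(\bY)$ \cite[Lemma 4.2 and Proposition 4.4]{HMU}. The
orbital free entropy dimension is
\begin{equation}\label{F-1.3}
\delta_{0,\orb}(X,Y)=\limsup_{t\searrow0}
\frac{\chi_\orb(v_1(t)Xv_1(t)^*,v_2(t)Yv_2(t)^*:v_1(t),v_2(t))}{|\log t^{1/2}|}.
\end{equation}
Here $v_1,v_2$ are free unitary Brownian motions, free from each other and from $\{X,Y\}$,
and $\tau(v_i(t))=e^{-t/2}$. The presence of the $v_i(t)$ can only decrease $\chi_\orb$.

By \cite[Proposition 5.6]{HMU}, one also has
$\delta_{0,\orb}(X,Y)=\limsup_{\eps\searrow0}\mathbb K_\eps/|\log\eps|-2$, where
$\mathbb K_\eps$ is defined as in \eqref{F-1.2} with the measure replaced by the
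$\eps$-covering number of the orbital microstate set. Doubling the radii in such a covering,
we cover $\{(U_1,U_2):U_1^*U_2\in\Gamma_N(O)^\eps\}$. A ball of radius $2\eps$ in
$\U(N)^2$ has measure at most $(C\eps)^{2N^2}$ by Szarek's estimates (see the proof of that
proposition). Therefore
\begin{equation}\label{F-1.4}
\delta_{0,\orb}(X,Y)\ge\limsup_{\eps\searrow0}\frac{\chi_\eps(X,Y)}{|\log\eps|}.
\end{equation}

\subsection{Technical lemmas}
The first two lemmas are standard. The second goes back to Hajek \cite{Hj}.

\begin{lemma}\label{L-1.1}
Let $U$ be a random unitary.
\begin{itemize}
\item[(1)] $\bP(U\in\Gamma)\log(1/\gamma(\Gamma))\le S(U)+\log2$ for every Borel set
$\Gamma$.
\item[(2)] If $\Pi_1,\Pi_2$ are random permutation matrices, with arbitrary dependence on
$U$, then $S(\Pi_1U\Pi_2)\le S(U)+2\log N!$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), restrict both measures to the partition $\{\Gamma,\Gamma^c\}$. For (2), convexity
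and the invariance of $\gamma$ bound the left side by the mean relative entropy of the
conditional laws of $U$ given $(\Pi_1,\Pi_2)$. This mean is $S(U)$ plus the mutual
information of $U$ and $(\Pi_1,\Pi_2)$.
\end{proof}

\begin{lemma}\label{L-1.2}
Let $Z_u$ be a continuous martingale in a Euclidean space, starting at $0$, with quadratic
covariation $c'_u\,du$. Assume $c'_u\le c(u)$, where $c(u)$ is deterministic and
$\int_0^tc(u)\,du\le\kappa^21$. Then $\bE\Phi(Z_t)\le\bE\Phi(\kappa G)$ for every convex
$\Phi\ge0$, where $G$ is a standard Gaussian vector.
\end{lemma}

\begin{proof}
With an independent Brownian motion $B'$, the martingale $Z+\int(c-c')^{1/2}dB'$ has
deterministic covariation, so it is Gaussian. Its value at $t$ has conditional expectation
$Z_t$ given the original probability space, and can be completed to $\kappa G$ by adding an
independent centered Gaussian vector. Apply Jensen's inequality.
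\end{proof}

Let $(\Omega,m)$ be a finite probability space with $m>0$. By a {\it block structure} we
mean diagonal projections $e_\omega=e_\omega(N)\in M_N$, $\omega\in\Omega$, with sum $1$
and $\tr e_\omega\to m(\omega)$. Let $G$ be a standard Gaussian vector in
$(M_N,\mathrm{Re}\<\cdot,\cdot\>)$. Recall (see \cite{HP1}) that $(G,(e_\omega))$ converges
almost surely in $*$-moments to $(\sqrt2c,(e_\omega))$, where $c$ is a standard circular
element free from $(\ell^\infty(\Omega),m)$. Moreover $\bE\|G\|^2\le C$. If $q,q'$ are sums
of $e_\omega$'s with limiting traces $b,b'$, then
\begin{equation}\label{F-1.5}
\|qGq\|\to\sqrt{8b},\qquad\|qGq'\|_2\to\sqrt{2bb'}\qquad\text{in }L^1.
\end{equation}

\begin{lemma}\label{L-1.3}
Let $E\subset\Omega^2$ be symmetric, and suppose that all its sections
$E(\omega):=\{\zeta:(\omega,\zeta)\in E\}$ have measure at most $\eps$. Put
$P:=\sum_{(\omega,\zeta)\in E}L_{e_\omega}R_{e_\zeta}$. For $k\in\bN$ define the seminorm
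$$
\Phi_k(Z):=\max_{y\in M_N,\ \|y\|\le1}\|PL_ZR_yP\|_{2k}.
$$
Then $\bE(\Phi_k(G)-\sqrt{8\eps})_+\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Fix a sample for which the above convergence in $*$-moments holds, and choose maximizers
$y_N$. Any subsequence has a further one along which $(y_N,(e_\omega))$ converges in
$*$-moments, say to $(y,(e_\omega))$ with $\|y\|\le1$. The $*$-moments of $PL_GR_{y_N}P$
then converge to those of $\sqrt2P(c\otimes y^\op)P$ in the product state, where now
$P=\sum_Ee_\omega\otimes e_\zeta$. In the free product representation, $c=l_1+l_2^*$ with
creation operators satisfying $l_j^*e_\omega l_j=m(\omega)1$. Hence
$$
\|P(l_j\otimes1)\|^2=\Big\|\sum_\zeta m(E(\zeta))\,1\otimes e_\zeta\Big\|\le\eps,
$$
and $\|P(c\otimes y^\op)P\|\le2\sqrt\eps$. Thus $\limsup\Phi_k(G)\le\sqrt{8\eps}$ almost
surely. Since $\Phi_k(G)\le\|G\|$, these variables are uniformly integrable.
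\end{proof}

\section{A determinant bound for $\chi_\orb$}

The next proposition replaces, on $\U(N)$, the fact that Gaussian laws maximize entropy for
a given covariance. It is proved by heat flow, as are the entropy inequalities on spheres
and rotation groups in \cite{CLL,BCLM}, where a similar factor $1/2$ appears.

\begin{prop}\label{P-2.1}
For a random unitary $U$ define $F\in B(M_N)$ by $FA:=\bE[\<A,U\>U]$. Then
$$
S(U)\ge-\tfrac12\log\det F.
$$
\end{prop}

\begin{proof}
For self-adjoint $Q\in B(M_N)$ put $\phi_Q(U):=\<QU,U\>$, so that $\bE\phi_Q(U)=\Tr(QF)$.
Since $(h_\alpha U)$ is an orthonormal basis of $M_N$, we have
$$
\Delta\phi_Q=2\Tr Q-2\phi_Q,\qquad
|\nabla\phi_Q|^2=\sum_\alpha(2\,\mathrm{Re}\<QU,\ii h_\alpha U\>)^2\le4\phi_{Q^2}.
$$
Take $\beta$ independent of $U$. For $t>0$ let $\rho_t$ be the density of $\beta_tU$, and
$I_t:=\int|\nabla\log\rho_t|^2\rho_t\,d\gamma$. By the first identity, the operator
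associated with $\beta_tU$ is $F_t=e^{-t}F+(1-e^{-t})1$. Choose $Q=1-F_t^{-1}$. Since
$\Tr F_t=N^2$,
$$
\Tr(Q(F_t-1))=\Tr(Q^2F_t)=\Tr(F_t^{-1}-1)=\frac d{dt}\log\det F_t=:\kappa_t.
$$
Integration by parts and the Schwarz inequality give
$$
2\kappa_t=-\int\Delta\phi_Q\,\rho_t\,d\gamma
=\int\<\nabla\phi_Q,\nabla\log\rho_t\>\rho_t\,d\gamma\le2\sqrt{\kappa_tI_t}.
$$
So $I_t\ge\kappa_t$. As $\frac d{dt}S(\beta_tU)=-I_t/2$ and $S\ge0$, we obtain
$S(U)\ge S(\beta_tU)\ge\frac12\int_t^\infty\kappa_u\,du=-\frac12\log\det F_t$. Let
$t\searrow0$.
\end{proof}

For $Z\in W^*(\bX)\bar\otimes W^*(\bY)^\op$, let
$\det Z:=\exp\frac12(\tau\otimes\tau)(\log Z^*Z)$ be its Fuglede--Kadison determinant.

\begin{thm}\label{T-2.2}
Let $\bX,\bY$ be finite self-adjoint tuples, each generating a hyperfinite algebra. For
finitely many $a_i\in W^*(\bX)$ and $b_i\in W^*(\bY)$,
$$
e^{\chi_\orb(\bX,\bY)}\det\Big(\sum_ia_i\otimes b_i^\op\Big)\le\Big\|\sum_ia_ib_i\Big\|_2.
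$$
\end{thm}

\begin{proof}
Since $\chi_\orb$ depends only on the algebras, we may include the real and imaginary parts
of the $a_i$ in $\bX$ and those of the $b_i$ in $\bY$. Let $A_i,B_i$ be the corresponding
matrices formed from $\xi(N),\eta(N)$. The operators $T_N:=\sum_iL_{A_i}R_{B_i}$ are
uniformly bounded and converge in $*$-moments to $Z:=\sum_ia_i\otimes b_i^\op$. Put
$c:=\|\sum_ia_ib_i\|_2^2$ and let $\eps>0$. If $O$ is small enough, every
$U\in\Gamma_N(O)$ satisfies
$$
\|T_NU\|_2^2=\Big\|\sum_iA_iUB_iU^*\Big\|_2^2\le c+\eps.
$$
When $\Gamma_N(O)$ is not empty, let $U$ be uniformly distributed on it, and let $F$ be as
in Proposition \ref{P-2.1}. With $Q:=T_N^*T_N+\eps$ we have $\tr(QF)\le c+2\eps$. The
proposition and the inequality of arithmetic and geometric means give
$$
\frac1{N^2}\log\gamma(\Gamma_N(O))\le\frac12\tr\log F
\le\frac12\log(c+2\eps)-\frac12\tr\log Q.
$$
Since $\frac12\tr\log Q\to\frac12(\tau\otimes\tau)\log(Z^*Z+\eps)\ge\log\det Z$, the
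theorem follows.
\end{proof}

\begin{cor}\label{C-2.3}
For all self-adjoint $X,Y$,
$$
\chi_\orb(X,Y)\le-\tfrac12\Lambda(\mu_{X,Y}),\qquad
\delta_{0,\orb}(X,Y)\le-\theta(\mu_{X,Y}).
$$
\end{cor}

\begin{proof}
Write $\mu=\mu_{X,Y}$. Let $(p_i)$ and $(q_j)$ be finite partitions of $1$ by non-zero
spectral projections of $X$ and $Y$, and put $f_{ij}:=\tau(p_iq_j)/\tau(p_i)\tau(q_j)$. The
vectors $p_iq_j$ are orthogonal, with $\|p_iq_j\|_2^2=\tau(p_iq_j)$. Theorem \ref{T-2.2}
applied to $\sum(f_{ij}+\eps)^{-1/2}p_i\otimes q_j$ therefore gives
$$
\chi_\orb(X,Y)\le\frac12\sum_{i,j}\tau(p_i)\tau(q_j)\log(f_{ij}+\eps).
$$
Let $\eps\searrow0$. The first inequality follows, since $S(\bar\mu,\mu)$ is the supremum
of its values on finite product partitions.

If a unitary $v$ is free from $\{a,b\}$, then
$\tau(avbv^*)=|\tau(v)|^2\tau(ab)+(1-|\tau(v)|^2)\tau(a)\tau(b)$. Hence the liberated pair
in \eqref{F-1.3} has coupling $e^{-2t}\mu+(1-e^{-2t})\bar\mu$. The density of its
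absolutely continuous part is at most $f+2t$, so the numerator in \eqref{F-1.3} is at most
$-\frac12\Lambda_{2t}(\mu)$. Now use \eqref{F-1.1}.
\end{proof}

\section{Entropy of degenerate Brownian motions on $\U(N)$}

Let $B_t$ be a standard Brownian motion in $M_N^{sa}$, and let $\sigma_t$, $0\le t\le1$, be
a bounded progressively measurable process of real operators. Put
$a_t:=\sigma_t\sigma_t^*$ and $dH_t:=\sigma_t\,dB_t$, so that
$(dH_t)^2=\ptr(a_t)\,dt$. By It\^o's formula the solution of
\begin{equation}\label{F-3.1}
dU_t=\ii\,dH_t\,U_t-\tfrac12\ptr(a_t)U_t\,dt,\qquad U_0=1,
\end{equation}
is unitary, and the drift of $\phi(U_t)$ is $\frac12\Tr(a_t\nabla^2\phi(U_t))$. The
following estimate allows $a_t$ to have a kernel, which may depend on the past in any way.

\begin{prop}\label{P-3.1}
Assume that there are random matrices $x_t\ge0$ and a deterministic measurable function
$\kappa(t)$ such that
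$$
a_t\le1+D_{x_t},\qquad\tr x_t\le\kappa(t),\qquad\tr(1-a_t)\le\kappa(t).
$$
Let $\beta$ be an independent Brownian motion on $\U(N)$. Then for $0<s\le1$,
$$
S(\beta_sU_{1-s})\le CN^2\biggl(1+\int_0^{1-s}\frac{\kappa(t)}{1-t}\,dt\biggr).
$$
\end{prop}

\begin{proof}
For $t<1$ write $s=1-t$ and $Y=\beta_sU_t$. Let $\rho_t(y)=\bE k_s(yU_t^*)$ be the density
of $Y$, and let $W$ be the Brownian motion driving $\beta$.

We first compute $\nabla^2\log\rho_t$ by Bismut's method \cite{Bi}. For $h\in M_N^{sa}$,
the process $e^{\ii uh/s}\beta_u$ solves the equation of $\beta$ with $W_u$ replaced by
$W'_u+uh/s$. Here $W'_u=\int_0^ue^{\ii vh/s}\,dW_v\,e^{-\ii vh/s}$ is again a standard
Brownian motion. The Cameron--Martin formula thus gives
\begin{equation}\label{F-3.2}
\frac{\rho_t(e^{-\ii h}Y)}{\rho_t(Y)}
=\bE\Bigl[\exp\Bigl(\frac{\<h,W_s\>}s-\frac{|h|^2}{2s}\Bigr)\Bigm|Y\Bigr].
\end{equation}
Taking logarithms and differentiating twice at $h=0$, we get
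\begin{equation}\label{F-3.3}
\nabla^2\log\rho_t(Y)=s^{-2}\Sigma-s^{-1}1,
\end{equation}
where $\Sigma\ge0$ is the conditional covariance operator of $W_s$ given $Y$.

Put $S_t:=\int\rho_t\log\rho_t\,d\gamma$. For $t=0$ and $\|h\|\le\pi$, \eqref{F-3.2} and
Jensen's inequality give $\bE\log\rho_0(e^{-\ii h}Y)\ge S_0-\pi^2N^2/2$. When $e^{-\ii h}$
is averaged over $\gamma$, the left side becomes $\int\log\rho_0\,d\gamma\le0$. So
$S_0\le\pi^2N^2/2$.

It\^o's formula for $k_{1-t}(yU_t^*)$ shows that $\rho_t(y)$ is locally Lipschitz in
$t\in[0,1)$, uniformly in $y$. It also shows that for almost every $t$,
$$
\frac{dS_t}{dt}=\int\frac{\partial\rho_t}{\partial t}\log\rho_t\,d\gamma
=\frac12\bE\Tr\bigl((a_t-1)\nabla^2\psi(U_t)\bigr),
\qquad\psi(U):=\bE\log\rho_t(\beta_sU).
$$
For fixed $U$, the unitaries $\beta_sU$ and $U\beta_s$ have the same law, and $\partial_h$
commutes with right translations. Hence
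$\nabla^2\psi(U)=\bE(\nabla^2\log\rho_t)(\beta_sU)$, and \eqref{F-3.3} yields
$$
\frac{dS_t}{dt}=\frac1{2s}\bE\Tr(1-a_t)+\frac1{2s^2}\bE\Tr((a_t-1)\Sigma).
$$
The first term is at most $N^2\kappa(t)/2s$. For the second, note that $D_{x_t}\ge0$ and
that $\Sigma$ is dominated by the conditional second moment operator of $W_s$. Since
$\<D_xW,W\>=2N^2\tr(xW^2)$, we have pointwise
$$
\Tr((a_t-1)\Sigma)\le\Tr(D_{x_t}\Sigma)\le2N^2\tr\bigl(x_t\,\bE[W_s^2\mid Y]\bigr)
\le2N^2\kappa(t)\,\bE\bigl[\|W_s\|^2\bigm|Y\bigr].
$$
As $\bE\|W_s\|^2\le Cs$, it follows that $dS_t/dt\le CN^2\kappa(t)/(1-t)$.
\end{proof}

\section{Random unitaries with prescribed small blocks}

The aim of this section is the following theorem. Its constants do not depend on the number
of blocks.

\begin{thm}\label{T-4.1}
Let $(e_\omega)$ be a block structure over a finite probability space $(\Omega,m)$, and let
$g:\Omega^2\to(0,1]$ be symmetric. For all sufficiently large $N$ there are random
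unitaries $U^{(s)}$, $0\le s\le1$, on a common probability space, with the following
properties.
\begin{itemize}
\item[(1)] With probability tending to $1$ as $N\to\infty$,
$$
\|e_\omega U^{(0)}e_\zeta\|_2^2\le25\,g(\omega,\zeta)m(\omega)m(\zeta)
\quad\text{for all }\omega\ne\zeta.
$$
\item[(2)] $\bE\|U^{(s)}-U^{(0)}\|_2^2\le4s$.
\item[(3)] $S(U^{(s)})\le CN^2\bigl(1-\int\log(g\vee s)\,dm^{\otimes2}\bigr)$.
\end{itemize}
\end{thm}

We shall confine the noise in \eqref{F-3.1} to directions which hardly change the frozen
blocks. Walks confined in this way are familiar from discrepancy theory \cite{LM}. On
$\U(N)$ there is an additional problem: the It\^o term could fill those blocks. The next
lemma makes that term diagonal.

\begin{lemma}\label{L-4.2}
Let $r\in B(M_n)$ be real, with $0\le r\le1$ and $\|\ptr(r)\|\le1/144$. There is a unique
$z\in M_n^{sa}$ such that $a:=(1-r)(1+D_z)(1-r)$ satisfies $\ptr(a)=1$. It is a Lipschitz
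function of $r$, and
$$
\|z\|\le1/24,\qquad\|z\|_1\le6\tr r,\qquad0\le a\le1+2D_{z_+}.
$$
\end{lemma}

\begin{proof}
Define $T$ on $M_n^{sa}$ by $Tz:=\ptr((1-r)D_z(1-r))$. We have to solve
$Tz=\ptr(2r-r^2)$. For $r=0$ the map is $T_0z=z+\tr(z)1$, and $\|T_0^{-1}\|\le3/2$ with
respect to the operator norm. By the Schwarz inequality for completely positive maps, both
$\|\ptr(rb)\|$ and $\|\ptr(br)\|$ are at most $\|\ptr(r^2)\|^{1/2}\|b\|\le\|b\|/12$. Since
$$
(1-r)D_z(1-r)-D_z=-rD_z-(1-r)D_zr,
$$
we get $\|T-T_0\|\le1/3$, and so $\|T^{-1}\|\le3$.

If $b$ is real and self-adjoint and $w=w^*$, conjugation by the adjoint operation shows that
$\tr(L_wb)=\tr(R_wb)$. Hence $\tr(w\,Tz)=\frac12\tr(D_w(1-r)D_z(1-r))$ is symmetric in $w$
and $z$. By duality, $\|T^{-1}\|\le3$ with respect to $\|\cdot\|_1$ as well. As
$0\le2r-r^2\le2r$, the assertions about $z$ follow.

Finally, with $D:=D_{z_+}\le1/12$,
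$$
a\le(1-r)^2+(1-r)D(1-r)\le(1-r)^2+2D+2rDr\le(1-r)^2+r^2+2D\le1+2D.\qedhere
$$
\end{proof}

Let us construct the process. Put $\eps_0:=10^{-6}$, and let $N$ be so large that
$\tr e_\omega\le2m(\omega)$ for all $\omega$. For $0\le t\le1$ set
$$
E_t:=\{(\omega,\zeta):g(\omega,\zeta)<1-t\},\qquad
\Omega'_t:=\{\omega:m(E_t(\omega))\le\eps_0\}.
$$
The set of {\it active} indices is $\Omega_t:=\Omega'_t$ if $m(\Omega'_t)\ge1-\eps_0$, and
$\Omega_t:=\emptyset$ otherwise. It increases with $t$, and Markov's inequality gives
\begin{equation}\label{F-4.1}
m(\Omega\setminus\Omega_t)\le\eps_0^{-2}m^{\otimes2}(E_t).
\end{equation}
Define
$$
p_t:=\sum_{\omega\in\Omega_t}e_\omega,\qquad\ell_t:=\int_0^tp_u\,du,\qquad
P_t:=\sum_{(\omega,\zeta)\in E_t\cap\Omega_t^2}L_{e_\omega}R_{e_\zeta}.
$$
Thus $P_t=\sum_{\omega\in\Omega_t}L_{e_\omega}R_{q_\omega}
=\sum_{\omega\in\Omega_t}L_{q_\omega}R_{e_\omega}$, where the projections $q_\omega\le p_t$
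have trace at most $2\eps_0$ and limiting trace at most $\eps_0$.

Let $t_\omega$ be the time at which $\omega$ becomes active. Put $t_0:=(\min g)/\#\Omega$
and $\cT:=\bigcup_\omega[t_\omega,t_\omega+t_0]$. For $t\notin\cT$ we have
$\ell_t\ge t_0p_t$, and negative powers of $\ell_t$ are taken in $p_tM_Np_t$.

We now define $\sigma(t,U)$ for $U\in M_N$. It is $0$ if $\Omega_t=\emptyset$. Suppose that
$\Omega_t\ne\emptyset$, so that $\nu:=\tr p_t\ge1-2\eps_0$. If $t\in\cT$, put $r:=0$. If
$t\notin\cT$, put
$$
K:=p_t(Ue^{\ell_t/2}-1)\ell_t^{-1/2},\qquad\widehat K:=K/\max\{1,\|K\|/7\},
$$
and define
$$
\cL:p_tM_Np_t\to(P_tM_N)^3,\qquad
\cL H:=\bigl(P_tH,\ P_t(H\widehat K),\ P_t(\widehat K^*H)\bigr).
$$
The operator
$\cL^*\cL=P_t+R_{\widehat K^*}P_tR_{\widehat K}+L_{\widehat K}P_tL_{\widehat K^*}$ is real.
Its partial trace is
$$
\sum_\omega\bigl(\tr(q_\omega)e_\omega+\tr(\widehat Kq_\omega\widehat K^*)e_\omega
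+\tr(q_\omega)\widehat Ke_\omega\widehat K^*\bigr),
$$
which has norm at most $198\eps_0$. Put $r:=\min\{2\cL^*\cL,1\}$.

The partial trace of the matrix algebra $p_tM_Np_t$ is $\nu^{-1}\ptr$, and
$396\eps_0/\nu<1/144$. So Lemma \ref{L-4.2} applies to $r$ in that algebra and gives a
matrix $z$. Set
$$
\sigma(t,U):=\nu^{-1/2}(1-r)(1+D_z)^{1/2}\quad\text{on }p_tM_Np_t,
$$
and $\sigma(t,U):=0$ on the orthogonal complement. Then $a=\sigma\sigma^*$ satisfies
\begin{equation}\label{F-4.2}
\ptr(a)=p_t,\qquad a\le1+D_x\le2,\qquad x:=2\nu^{-1}z_++\tfrac12(\nu^{-1}-1)1.
\end{equation}
When $\Omega_t=\emptyset$, the first two relations hold with $x=0$.

For fixed $N$, the function $\sigma$ is bounded and is Lipschitz in $U$ uniformly in $t$.
Hence \eqref{F-3.1} with $\sigma_t=\sigma(t,U_t)$ has a unique solution. It satisfies
$(1-p_t)U_t=1-p_t$, so the unitary $U_t$ commutes with $p_t$. By \eqref{F-4.2},
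$$
V_t:=U_te^{\ell_t/2}\quad\text{satisfies}\quad dV_t=\ii\,dH_t\,V_t=\ii\,dH_t\,V_tp_t.
$$
Since $a_t\le2$ and $\|V_t\|^2\le3$, for every adapted matrix $A$ we have
\begin{equation}\label{F-4.3}
(\mathrm{Re}\<dV_t,A\>)^2\le6|Ap_t|^2\,dt.
\end{equation}

The noise can reach the frozen blocks through the small non-zero singular values of $\cL$.
We show that there are few of them. Write $K_t,\cL_t$ for $K,\cL$ at $(t,U_t)$, and let
$n_t$ be the number of eigenvalues of $\cL_t^*\cL_t$ in $(0,1/2)$, with multiplicity.

\begin{lemma}\label{L-4.3}
Fix $t\notin\cT$ with $\Omega_t\ne\emptyset$. As $N\to\infty$, we have
$\bP(\|K_t\|<7)\to1$ and $n_t/N^2\to0$ in probability.
\end{lemma}

\begin{proof}
The martingale $Z_u:=(V_u-1)\ell_t^{-1/2}$, $0\le u\le t$, ends at $K_t$. By \eqref{F-4.3},
its covariation rate is dominated by right multiplication by $6p_u\ell_t^{-1}$, whose
integral is $6p_t$. Lemma \ref{L-1.2} gives
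\begin{equation}\label{F-4.4}
\bE\Phi(K_t)\le\bE\Phi(\sqrt6G)\quad\text{for all convex }\Phi\ge0.
\end{equation}
In particular $\bE(\|K_t\|-\sqrt{48})_+\to0$ by \eqref{F-1.5}. By Doob's inequality,
$\sup_u\|Z_u\|<7$ with probability tending to $1$.

Put $Z'_u:=\int_0^uZ_v^*\,dZ_v$. Since $dV_u^*\,dV_u=p_ue^{\ell_u}\,du\ge p_u\,du$, It\^o's
formula gives
$$
K_t^*K_t\ge p_t+Z'_t+(Z'_t)^*.
$$
Stop the martingale $q_\omega Z'_uq_\omega$ when $\|Z_u\|$ reaches $7$. By \eqref{F-4.3},
the covariation rate of the stopped martingale is dominated by right multiplication by
$49\cdot6\,p_u\ell_t^{-1}$ on $q_\omega M_Nq_\omega$. Lemma \ref{L-1.2} compares it with
$7\sqrt6\,q_\omega Gq_\omega$, whose norm has limit at most $7\sqrt{48\eps_0}<1/16$. So,
with probability tending to $1$, we have $q_\omega K_t^*K_tq_\omega\ge\frac34q_\omega$ for
all active $\omega$. For $A\in P_tM_N$ this implies
$$
|K_tA|^2=\sum_\omega|K_tq_\omega Ae_\omega|^2\ge\tfrac34|A|^2,\qquad
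|AK_t^*|^2=|K_tA^*|^2\ge\tfrac34|A|^2.
$$

On these events, $\cL_t\cL_t^*$ is a $3\times3$ operator matrix on $(P_tM_N)^3$ whose
diagonal entries are at least $3/4$. Its off-diagonal entries are
$$
P_tR_{K_t^*}P_t,\qquad P_tL_{K_t}P_t,\qquad P_tL_{K_t}R_{K_t}P_t
$$
and their adjoints. The first two are conjugate under $A\mapsto A^*$. Fix $k$. By
\eqref{F-4.4} and Lemma \ref{L-1.3}, $\Phi_k(K_t)\le7\sqrt{\eps_0}$ with probability
tending to $1$. Then each off-diagonal entry has $2k$-norm at most $49\sqrt{\eps_0}<1/16$,
so at most $4^{-k}N^2$ of its singular values exceed $1/8$. Consequently $\cL_t\cL_t^*$ is
the sum of an operator bounded below by $3/4-2/8=1/2$ and one of rank at most
$6\cdot4^{-k}N^2$. Thus $n_t\le6\cdot4^{-k}N^2$, and $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-4.1}]
Let $\beta$ be an independent Brownian motion on $\U(N)$, and put
$U^{(s)}:=\beta_sU_{1-s}$.

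(1)\enspace Fix $\omega\ne\zeta$. We have
$\|e_\omega U_1e_\zeta\|_2\le\|e_\omega V_1e_\zeta\|_2$ and
$e_\omega V_1e_\zeta=\int_0^1e_\omega\,dV_t\,e_\zeta$. The set
$J:=\cT\cup[1-g(\omega,\zeta),1]$ has length at most $2g(\omega,\zeta)$. By \eqref{F-4.3},
Lemma \ref{L-1.2} and \eqref{F-1.5}, the integral over $J$ has squared $2$-norm at most
$24g(\omega,\zeta)m(\omega)m(\zeta)+o(1)$ in probability. It remains to show that the
integral over $[0,1]\setminus J$ tends to $0$. The expectation of its squared $2$-norm is
\begin{equation}\label{F-4.5}
\int_{[0,1]\setminus J}\bE\,\frac1{N^2}\sum_\alpha
|e_\omega(\sigma_th_\alpha)V_te_\zeta|^2\,dt.
\end{equation}
The random variable here is bounded by $3\tr a_t\le3$, and it vanishes unless
$\omega,\zeta\in\Omega_t$. In that case $(\omega,\zeta)\in E_t\cap\Omega_t^2$. For
$H\in p_tM_Np_t$ we have $HV_t=H+HK_t\ell_t^{1/2}$. So, when $\|K_t\|\le7$,
$$
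|e_\omega HV_te_\zeta|^2\le(|P_tH|+|P_t(HK_t)|)^2\le2|\cL_tH|^2.
$$
Moreover
$\sum_\alpha|\cL_t\sigma_th_\alpha|^2\le2\Tr((1-r)\cL_t^*\cL_t(1-r))\le n_t$. By Lemma
\ref{L-4.3} and dominated convergence, \eqref{F-4.5} tends to $0$.

(2)\enspace The drift of $U_t$ has norm at most $1/2$. Hence
$$
\bE\|U_1-U_{1-s}\|_2^2=2-2\,\bE\,\mathrm{Re}\tr(U_{1-s}^*U_1)\le s.
$$
Likewise $\bE\|\beta_s-1\|_2^2\le s$, and (2) follows.

(3)\enspace The rank of $r$ is at most three times that of $P_t$. By Lemma \ref{L-4.2},
\eqref{F-4.1} and \eqref{F-4.2}, both $\tr x_t$ and $\tr(1-a_t)=1-\tr p_t$ are at most
$Cm^{\otimes2}(E_t)$. Since
$$
\int_0^{1-s}\frac{m^{\otimes2}(E_t)}{1-t}\,dt=-\int\log(g\vee s)\,dm^{\otimes2},
$$
Proposition \ref{P-3.1} gives (3) for $s>0$. For $t\ge1-\min g$ we have $E_t=\emptyset$ and
$\sigma_t=1$. So $U^{(0)}$ has the same law as $U^{(s)}$ for $s\le\min g$, which settles
the case $s=0$.
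\end{proof}

\section{Characterization of couplings by the Szeg\H{o} condition}

We can now prove the main result.

\begin{thm}\label{T-5.1}
Let $\mu$ be a compactly supported probability measure on $\bR^2$. With a universal
constant $C$, the following hold.
\begin{itemize}
\item[(1)] Every self-adjoint pair with coupling $\mu$ has
$\chi_\orb\le-\frac12\Lambda(\mu)$, and some such pair has
$\chi_\orb\ge-C(1+\Lambda(\mu))$.
\item[(2)] Every self-adjoint pair with coupling $\mu$ has
$\delta_{0,\orb}\le-\theta(\mu)$, and some such pair has
$\delta_{0,\orb}\ge-C\theta(\mu)$.
\end{itemize}
In particular, $\mu$ is the coupling of a pair with $\chi_\orb>-\infty$ if and only if
$\log f\in L^1(\bar\mu)$. It is the coupling of a pair with $\delta_{0,\orb}=0$ if and only
if $f>0$ $\bar\mu$-almost everywhere.
\end{thm}

The upper bounds are Corollary \ref{C-2.3}. For the lower ones, choose $R$ with $\mu$
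supported in $(-R,R)^2$. Fix diagonal matrices $\xi(N),\eta(N)$ with entries
$\xi_i,\eta_j\in[-R,R]$ whose empirical distributions converge to the marginals
$\mu_1,\mu_2$. The coupling of $(\xi(N),U\eta(N)U^*)$ is
\begin{equation}\label{F-5.1}
\mu_U=\frac1N\sum_{i,j}|U_{ij}|^2\delta_{(\xi_i,\eta_j)}.
\end{equation}

Theorem \ref{T-4.1} gives only upper bounds on blocks, whereas we need $\mu_U\to\mu$. We
therefore prepare each column for two possible positions, and choose between them after the
unitary has been produced.

\begin{prop}\label{P-5.2}
For all sufficiently large $N$ there are random unitaries $\widetilde U^{(s)}$,
$0\le s\le1$, such that $\mu_{\widetilde U^{(0)}}\to\mu$ weakly in probability, and
\begin{equation}\label{F-5.2}
\bE\|\widetilde U^{(s)}-\widetilde U^{(0)}\|_2^2\le4s,\qquad
S(\widetilde U^{(s)})\le CN^2(1+\Lambda_s(\mu)).
\end{equation}
\end{prop}

\begin{proof}
Fix $0<\eps<1/2$. Divide $[-R,R]$ into finitely many intervals of length at most $\eps$
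whose endpoints are not atoms of the marginals. Let $\sX$ and $\sY$ be the sets of intervals
of positive measure for $\mu_1$ and $\mu_2$, respectively. For $x\in\sX$ and $y\in\sY$ put
$$
\pi(x,y):=((1-\eps)\mu+\eps\bar\mu)(x\times y),\qquad
F(x,y):=\frac{\pi(x,y)}{\mu_1(x)\mu_2(y)}>0.
$$
We shall obtain \eqref{F-5.2}, with a universal $C$, together with
$\mu_{\widetilde U^{(0)}}(x\times y)\to\pi(x,y)$ in probability. Letting $\eps$ tend to $0$
slowly with $N$ then proves the proposition.

Let $\Omega:=\sX\times\sY\times\sY$, with points $\omega=(x_\omega,y_\omega,y'_\omega)$, and
define
\begin{align*}
m(x,y,y')&:=\pi(x,y)\pi(x,y')/\mu_1(x),\\
g(\omega,\zeta)&:=\tfrac1{100}\min\{1,F(x_\omega,y_\zeta),F(x_\omega,y'_\zeta),
F(x_\zeta,y_\omega),F(x_\zeta,y'_\omega)\}.
\end{align*}
Under $m^{\otimes2}$, each of the four arguments of $F$ has the product law $\bar\mu$ on
$\sX\times\sY$. On each rectangle, $F\vee s$ is at least a quarter of the $\bar\mu$-mean of
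$f+s$. Use $\log^-v\le v-\log v$, Jensen's inequality and \eqref{F-1.1} to get
\begin{equation}\label{F-5.3}
-\int\log(g\vee s)\,dm^{\otimes2}\le\log100+4(2+\log4+\Lambda_s(\mu))
\le C(1+\Lambda_s(\mu)).
\end{equation}

Take a block structure over $(\Omega,m)$ and the unitaries $U^{(s)}$ of Theorem
\ref{T-4.1}. Consider a value $U$ of $U^{(0)}$ which satisfies the inequalities in (1) of
that theorem, and put $w(\omega,\zeta):=\|e_\omega Ue_\zeta\|_2^2$. Note that
$\sum_\zeta w(\omega,\zeta)=\tr e_\omega$.

Let $\mathcal C$ be the compact convex set of functions $u:\sX\times\sY\to[-1/2,1/2]$ with
$\sum_yu(x,y)\pi(x,y)=0$ for all $x$. For $u\in\mathcal C$ and $\omega=(x,y,y')$, define a
probability measure on $\sY$ by
$$
\lambda_u(\omega,\cdot):=\frac{1+u(x,y)-u(x,y')}2\,\delta_y
+\frac{1+u(x,y')-u(x,y)}2\,\delta_{y'}.
$$
The condition on $u$ gives
\begin{equation}\label{F-5.4}
\sum_{\omega:\,x_\omega=x}m(\omega)\lambda_u(\omega,y)=(1+u(x,y))\pi(x,y).
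\end{equation}
The off-diagonal blocks cause the error
$$
d_u(x,y):=\sum_{\omega:\,x_\omega=x}\ \sum_{\zeta\ne\omega}
w(\omega,\zeta)\bigl(\lambda_u(\zeta,y)-\lambda_u(\omega,y)\bigr).
$$
If $\lambda_u(\zeta,y)\ne0$, then $y\in\{y_\zeta,y'_\zeta\}$. These $\zeta$ have total
measure at most $2\mu_2(y)$, and for them
$w(\omega,\zeta)\le\frac14F(x,y)m(\omega)m(\zeta)$. So the terms with $\lambda_u(\zeta,y)$
sum to at most $\pi(x,y)/2$. By \eqref{F-5.4} and
$w(\omega,\zeta)\le\frac14m(\omega)m(\zeta)$, the subtracted terms sum to at most
$3\pi(x,y)/8$. Also $\sum_yd_u(x,y)=0$. Hence $u\mapsto-d_u/\pi$ is a continuous map of
$\mathcal C$ into itself. At a fixed point $u$, \eqref{F-5.4} yields
\begin{equation}\label{F-5.5}
\sum_{\omega:\,x_\omega=x}\sum_\zeta w(\omega,\zeta)\lambda_u(\zeta,y)
=\sum_{\omega:\,x_\omega=x}\tr(e_\omega)\lambda_u(\omega,y)+d_u(x,y)=\pi(x,y)+o(1),
\end{equation}
uniformly in $U$.

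Label each row of $U$ in the block $\omega$ by $x_\omega$. Label the columns independently,
using the law $\lambda_u(\zeta,\cdot)$ in the block $\zeta$. The sum of $|U_{ij}|^2/N$ over
the rows labeled $x$ and the columns labeled $y$ has mean \eqref{F-5.5}. Its variance is at
most $1/N$, because each column contributes at most $1/N$. So for some labeling all these
sums are $\pi(x,y)+o(1)$. Since $(|U_{ij}|^2)$ is doubly stochastic, the labels occur with
frequencies $\mu_1(x)+o(1)$ and $\mu_2(y)+o(1)$. We can therefore permute the rows and
columns so that, with $o(N)$ exceptions, the label of row $i$ contains $\xi_i$ and the label
of column $j$ contains $\eta_j$.

We have found permutation matrices $\Pi_1,\Pi_2$ with
$\mu_{\Pi_1U\Pi_2}(x\times y)=\pi(x,y)+o(1)$ for all $x,y$, uniformly in $U$. Choose the
first such pair in a fixed ordering, and take $\Pi_1=\Pi_2=1$ if (1) of Theorem \ref{T-4.1}
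fails. Put $\widetilde U^{(s)}:=\Pi_1U^{(s)}\Pi_2$. Then \eqref{F-5.2} follows from Theorem
\ref{T-4.1}, \eqref{F-5.3} and Lemma \ref{L-1.1}\,(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-5.1}]
The tracial states on the universal free product $C[-R,R]*C[-R,R]$ form a compact metrizable
space. By the GNS construction each is the distribution of a self-adjoint pair, and the
coupling depends continuously on the state. Let $\cK$ be the compact set of states with
coupling $\mu$. Along a subsequence, the law of $\tau_{\widetilde U^{(0)}}$ converges to a
probability measure $\Theta$, which is carried by $\cK$. By \eqref{F-1.2}, each $\chi_\eps$
is an upper semicontinuous function on $\cK$.

Put $b_s:=C(1+\Lambda_s(\mu))$, with $C$ as in \eqref{F-5.2}. We claim that
\begin{equation}\label{F-5.6}
\Theta\{\chi_{8\sqrt s}\ge-4b_s\}\ge1/2\quad\text{whenever }b_s<\infty.
\end{equation}
Let $\cK'\subset\cK$ be a compact set on which $\chi_{8\sqrt s}<-4b_s$. Covering it by
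finitely many neighborhoods, we find an open set $O\supset\cK'$ with
$\gamma(\Gamma_N(O)^{8\sqrt s})\le e^{-4b_sN^2}$ for all large $N$. By \eqref{F-5.2} and
Lemma \ref{L-1.1}\,(1),
\begin{align*}
\bP(\tau_{\widetilde U^{(0)}}\in O)
&\le\bP\bigl(\widetilde U^{(s)}\in\Gamma_N(O)^{8\sqrt s}\bigr)
+\bP\bigl(\|\widetilde U^{(s)}-\widetilde U^{(0)}\|_2>8\sqrt s\bigr)\\
&\le\tfrac14+\tfrac1{16}+o(1).
\end{align*}
Hence $\Theta(\cK')\le\Theta(O)\le5/16$, and \eqref{F-5.6} follows by inner regularity.

If $\Lambda(\mu)<\infty$, then \eqref{F-5.6} with $s=0$ gives the pair required in (1).
Otherwise any pair with coupling $\mu$ will do. For (2), \eqref{F-5.6} shows that some state
in $\cK$ satisfies $\chi_{8\sqrt s}\ge-4b_s$ for infinitely many of the values $s=1/k$. By
\eqref{F-1.4} and \eqref{F-1.1}, the corresponding pair has
$$
\delta_{0,\orb}\ge\lim_{s\searrow0}\frac{-4b_s}{|\log(8\sqrt s)|}=-8C\theta(\mu).\qedhere
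$$
\end{proof}

\section{Applications}

\subsection{Free entropy and free entropy dimension}
Recall from \cite{V2,V3} that $\chi(X)>-\infty$ exactly when the distribution $\mu_1$ of
$X$ has finite logarithmic energy, and that $\delta_0(X)=1-\sum_x\mu_1(\{x\})^2$. Combining
Theorem \ref{T-5.1} with \eqref{F-0.1} and with the formula
$\delta_0(X,Y)=\delta_{0,\orb}(X,Y)+\delta_0(X)+\delta_0(Y)$ of \cite[Theorem 5.8]{HMU}, we
obtain the following.

\begin{cor}\label{C-6.1}
For all self-adjoint $X,Y$,
\begin{align*}
\chi(X,Y)&\le\chi(X)+\chi(Y)-\tfrac12\Lambda(\mu_{X,Y}),\\
\delta_0(X,Y)&\le\delta_0(X)+\delta_0(Y)-\theta(\mu_{X,Y}).
\end{align*}
A compactly supported probability measure $\mu$ on $\bR^2$ is the coupling of a pair with
$\chi(X,Y)>-\infty$ if and only if its marginals have finite logarithmic energy and
$\Lambda(\mu)<\infty$. It is the coupling of a pair with $\delta_0(X,Y)=2$ if and only if
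its marginals have no atoms and $\theta(\mu)=0$.
\end{cor}

\subsection{Large deviations for Haar unitaries}
For a uniform random permutation matrix, the measure \eqref{F-5.1} obeys a large deviation
principle at speed $N$, whose rate function is the mutual information \cite{Tr}. For a Haar
unitary, the speed changes and the arguments of the relative entropy are interchanged.

\begin{cor}\label{C-6.2}
Let $\mu$ and $\mu_U$ be as in \S5, and let $O$ run over the weak neighborhoods of $\mu$.
Then
\begin{align*}
-C(1+\Lambda(\mu))&\le\inf_O\liminf_{N\to\infty}\frac1{N^2}\log\gamma\{\mu_U\in O\}\\
&\le\inf_O\limsup_{N\to\infty}\frac1{N^2}\log\gamma\{\mu_U\in O\}\le-\tfrac12\Lambda(\mu).
\end{align*}
\end{cor}

\begin{proof}
The first inequality follows from Proposition \ref{P-5.2} and Lemma \ref{L-1.1}\,(1). Let
$c<\Lambda(\mu)/2$. By Corollary \ref{C-2.3} and compactness, $\cK$ has an open
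neighborhood $O'$ with $\gamma(\Gamma_N(O'))\le e^{-cN^2}$ for large $N$. Again by
compactness, $O'$ contains every state whose coupling is close enough to $\mu$.
\end{proof}

\subsection{Examples and remarks}
We first show that the constants in Corollary \ref{C-2.3} are optimal. Let $X,X'$ be free
standard semicircular variables, and $Y=\rho X+\sqrt{1-\rho^2}X'$ with $0<\rho<1$. The
linear change of variables formula \cite{V2} and \eqref{F-0.1} give
$\chi_\orb(X,Y)=\frac12\log(1-\rho^2)$. The orthonormal Chebyshev polynomials satisfy
$\tau(Q_k(X)Q_l(Y))=\delta_{kl}\rho^k$. Hence
$$
f(2\cos u,2\cos v)=\frac{1-\rho^2}{|1-\rho e^{\ii(u+v)}|^2\,|1-\rho e^{\ii(u-v)}|^2}.
$$
The logarithm of the denominator is $-4\sum_{k\ge1}k^{-1}\rho^k\cos ku\cos kv$, and its mean
is $-\rho^2/2$. So $\Lambda=-\log(1-\rho^2)-\rho^2/2$, and $-\chi_\orb/\Lambda\to1/2$ as
$\rho\to1$.

The dimension bound is an equality for $X=Y$, by \cite[Corollary 6.2]{HMU}. For two single
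variables it contains the bound $\delta_{0,\orb}(X,Y)\le-\delta_0(W^*(X)\cap W^*(Y))$ of
that corollary. Indeed, if $Z=\phi(X)=\psi(Y)$, then $\mu_{X,Y}$ is carried by
$\{\phi(x)=\psi(y)\}$, a set of product measure $1-\delta_0(Z)$.

\begin{remark}\label{R-6.3}
Finiteness of the classical mutual information is neither necessary nor sufficient. Let
$\mu$ be the average of the uniform distributions on $[0,1]^2$ and on its diagonal. Then
$S(\mu,\bar\mu)=\infty$, but $\Lambda(\mu)=\log2$, so $\mu$ comes from a pair of finite free
entropy. Next, for $\alpha>0$ consider the probability density on $[0,1]^2$ proportional to
$$
\exp(-|\sin\pi(x-y)|^{-\alpha}).
$$
It is bounded and has uniform marginals, so its mutual information is finite. By Corollary
\ref{C-6.1}, it comes from a pair of finite free entropy exactly when $\alpha<1$, and from a
pair with $\delta_0(X,Y)=2$ for every $\alpha$.
\end{remark}

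\begin{remark}\label{R-6.4}
Theorem \ref{T-2.2} holds for hyperfinite algebras, but its converse in Theorem \ref{T-5.1}
does not extend to non-abelian ones as it stands. The numbers $\tau(ab)$ for two copies of
$M_n$ define a unital channel which is factorizable. The factorizable channels form a closed
set, which is proper for $n\ge3$ \cite{HM}. Hence some unital channels with invertible Choi
matrix arise from no pair of subalgebras at all.
\end{remark}

\begin{remark}\label{R-6.5}
We have not determined the infimum in \eqref{F-0.2} exactly, and our constant $C$ is large.
In the semicircular example, $-\chi_\orb/\Lambda\to1$ as $\rho\to0$. We do not know whether
$C(1+\Lambda(\mu))$ can be replaced by $\Lambda(\mu)$, or even by $C\Lambda(\mu)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Au} T. Austin, Annealed almost periodic entropy, arXiv:2507.08909.

\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey, Correlation and
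Brascamp--Lieb inequalities for Markov semigroups, {\it Int. Math. Res. Not.} (2011),
2177--2216.

\bibitem{BGH} S. Belinschi, A. Guionnet and J. Huang, Large deviation principles via
spherical integrals, arXiv:2004.07117.

\bibitem{Bi} J.-M. Bismut, {\it Large Deviations and the Malliavin Calculus},
Birkh\"auser, 1984.

\bibitem{CLL} E. A. Carlen, E. H. Lieb and M. Loss, A sharp analog of Young's inequality on
$S^N$ and related entropy inequalities, {\it J. Geom. Anal.} {\bf 14} (2004), 487--520.

\bibitem{GNR} F. Gamboa, J. Nagel and A. Rouault, Sum rules and large deviations for
spectral measures on the unit circle, arXiv:1604.06934.

\bibitem{GZ} A. Guionnet and O. Zeitouni, Large deviations asymptotics for spherical
integrals, {\it J. Funct. Anal.} {\bf 188} (2002), 461--515.

\bibitem{HM} U. Haagerup and M. Musat, Factorization and dilation problems for completely
positive maps on von Neumann algebras, {\it Comm. Math. Phys.} {\bf 303} (2011), 555--594.

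\bibitem{Hj} B. Hajek, Mean stochastic comparison of diffusions, {\it Z. Wahrsch. Verw.
Gebiete} {\bf 68} (1985), 315--329.

\bibitem{Ha} B. Hayes, 1-bounded entropy and regularity problems in von Neumann algebras,
{\it Int. Math. Res. Not.} (2018), 57--137.

\bibitem{HMU} F. Hiai, T. Miyamoto and Y. Ueda, Orbital approach to microstate free
entropy, {\it Internat. J. Math.} {\bf 20} (2009), 227--273.

\bibitem{HP1} F. Hiai and D. Petz, {\it The Semicircle Law, Free Random Variables and
Entropy}, Amer. Math. Soc., 2000.

\bibitem{HP2} F. Hiai and D. Petz, Large deviations for functions of two random projection
matrices, {\it Acta Sci. Math. (Szeged)} {\bf 72} (2006), 581--609.

\bibitem{HP3} F. Hiai and D. Petz, A new approach to mutual information, {\it Banach Center
Publ.} {\bf 78} (2007), 151--164.

\bibitem{Je} D. Jekel, On counterexamples to the unification of free entropy,
arXiv:2610.27243.

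\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the
edges, {\it SIAM J. Comput.} {\bf 44} (2015), 1573--1582.

\bibitem{OA} OpenAI, A finite-entropy separation of microstates and nonmicrostates free
entropy, preprint, 2026.

\bibitem{PV} D. P. Palomar and S. Verd\'u, Lautum information, {\it IEEE Trans. Inform.
Theory} {\bf 54} (2008), 964--975.

\bibitem{Tr} J. Trashorras, Large deviations for symmetrised empirical measures,
{\it J. Theoret. Probab.} {\bf 21} (2008), 397--412.

\bibitem{V2} D. Voiculescu, The analogues of entropy and of Fisher's information measure in
free probability theory, II, {\it Invent. Math.} {\bf 118} (1994), 411--440.

\bibitem{V3} D. Voiculescu, The analogues of entropy and of Fisher's information measure in
free probability theory, III: The absence of Cartan subalgebras, {\it Geom. Funct. Anal.}
{\bf 6} (1996), 172--199.

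\end{thebibliography}

\end{document}
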